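# Testability in a Common Language:

Claude

*Autonomous unpublished manuscript*

# How Far VC Dimension Can Be Made Neutral Between Inductive Problems

**Abstract**

Daniel Steel has shown that VC dimension tracks efficient convergence to the truth in strongly VC ordered inductive problems. He meets the objection that VC dimension depends on language by coding the data to suit the problem, so that its $k$th level of hypotheses has dimension $k$. In this essay, I ask whether one coding can suit several problems at once. The answer depends on how far a coding may displace observations in time. If the displacement grows more slowly than every power of the date, then the VC dimensions that can be jointly guaranteed coincide, up to a shift of one level, with the mistake bounds for deterministic prediction with expert advice. Countably many problems can then be given dimension $2k+O(\log k)$ together, and the factor 2 cannot be improved even for two. Any polynomial displacement lowers the factor, and a sublinear displacement suffices for $k+O(\log k)$.

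## 1. Introduction

Goodman's (1954) new riddle of induction suggests a test for any measure of simplicity: translate the data into another language and see what becomes of the measure. Description length passes a version of this test. Although it varies with the language, one language does as well as any computable rival up to an additive constant (Kolmogorov 1965). I examine whether anything similar is true of Vapnik-Chervonenkis (VC) dimension, the measure of simplicity used in statistical learning theory.

The question arises from Steel's (2009) treatment of the riddle. Steel isolates the *strongly VC ordered* problems, and he proves that in them a preference for low VC dimension minimizes the maximum number of mind changes. He acknowledges that VC dimension depends on how the data are coded, and he proposes to select the coding by reference to the problem at hand. But investigators who order hypotheses differently may have to work from the same record of observations. Is there a language in which each finds her own simple hypotheses about as simple as she takes them to be?

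Earlier discussions of invariance leave this open. Kelly (2007) defines simplicity through forcible retractions, so that no coding has to be chosen. Sterkenburg (2025) defends VC dimension as a robust measure of the simplicity of a hypothesis class. The nearest mathematical results concern mistakes in sequential prediction. Mistake bounds are upper bounds on VC dimension (Littlestone 1988), and Walker (2022) shows how to relabel a binary tree so that the largest number of 1s on a branch equals its tree dimension. It is also known that a deterministic forecaster needs about $2k$ mistakes to compete with advisers of whom the best makes $k$ (Littlestone and Warmuth 1994; Cesa-Bianchi et al. 1996; Filmus et al. 2023). None of this forces VC dimension to be large, since VC dimension can be far smaller than the number of mistakes.

I prove two main results. The first is a converse to the bound of VC dimension by mistakes. There is a computable list of strongly VC ordered problems such that any common language that roughly preserves dates yields a forecaster whose mistakes are bounded by the VC dimensions in that language. This determines the cost of a common language, and it shows that suiting one problem to within a constant can give a level of another infinite dimension. The second result is that the cost almost disappears if the language may insert dummy observations, even ones that make up a vanishing fraction of the record.

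## 2. Strong VC Order and Codings of the Data

Let $\Gamma$ be the set of infinite binary sequences, with places called *dates* and numbered from 1. I start the clock after the data so far, and I take $\Gamma$ to be the set of possible data sequences. Steel's condition on sets of hypotheses $C_0,\dots,C_K$ can then be put as follows.

> **Strong VC Order:** $C_0$ is consistent with the empty string. Whenever $C_i$ is the first set consistent with a finite string $e$, and $i+m\le K$, the set $C_{i+m}$ is consistent with all continuations of $e$ by $m$ data, but not with all continuations by $m+1$.

A *predictor* $P$ assigns to each finite string a guess about the next datum. Let $\mathrm{err}(P,x)$ be the number of its errors on $x$, and call

$$L_k(P)=\{x\in\Gamma:\mathrm{err}(P,x)\le k\}$$

its $k$th *level*.

Every strong VC ordering comes from a predictor. If $C_i$ is the first set consistent with $e$, the case $m=0$ shows that it allows exactly one next datum. Let $P(e)$ be that datum. The case $m=1$ shows that $C_{i+1}$, if it exists, allows the other. So the index of the first consistent set rises by one exactly when $P$ errs. Once all the sets are refuted, $P$ may be defined arbitrarily. Conversely, given $P$, let $C_i$ consist of the sequences with exactly $i$ errors. After $i$ errors, $C_{i+m}$ allows any $m$ further data but excludes $m+1$ further errors. This reasoning, a rephrasing of Steel's lemma 3 and its surrounding argument, gives the following.

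**Proposition 1:** For every strong VC ordering there is a predictor $P$ such that, for $k\le K$, the sequences that never refute $C_0\cup\dots\cup C_k$ are exactly those in $L_k(P)$. Every predictor arises in this way, for every $K$.

I will therefore identify problems with predictors. The generalized Goodman's riddle predicts that the last color will be repeated. The problem that Steel calls *Scheffler's riddle* always predicts 0, so that its $k$th level allows at most $k$ exceptions.[1]

A set $H\subseteq\Gamma$ *shatters* a finite set of dates if its members show every binary pattern on those dates. Its VC dimension is the supremum of the sizes of the sets it shatters.[2] This number governs how many randomly sampled dates must be inspected in order to predict the datum at another, and if it is infinite there is no distribution-free bound on that sample size (Blumer et al. 1989).

A *coding* is any one-to-one map $\varphi:\Gamma\to\Gamma$. I write $V_\varphi(P,k)$ for the VC dimension of $\varphi(L_k(P))$. The *error coding* of $P$ writes 1 where $P$ errs and 0 elsewhere. It turns $P$ into Scheffler's riddle, as in Steel's examples, and gives $V_\varphi(P,k)=k$.

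A coding may change the date at which information appears. Let $\Delta(x,y)$ be the first date at which distinct sequences $x$ and $y$ differ.

> **Drift:** A coding $\varphi$ has *drift* $O(g(n))$ on $P$ if for each $k$ there is a constant $A$ such that $|\Delta(\varphi x,\varphi y)-n|\le A\,g(n)$ whenever $x,y\in L_k(P)$ and $\Delta(x,y)=n$. It is *punctual* on $P$ if it has drift $O(n^\varepsilon)$ for every $\varepsilon>0$.

These terms apply to a list of problems when they apply to each member. Error codings have zero drift, as does the translation from green and blue into grue and bleen. Rewriting the data in blocks of a fixed length has bounded drift. This covers Steel's example of reporting the balls in pairs, when each pair is written with two binary digits. A punctual coding need not be computable or onto.

## 3. Scheffler's Riddle and a Rival

Familiar examples suggest that a common language costs nothing. In the ordinary language of colors, the $k$th levels of Goodman's riddle and Scheffler's riddle both have dimension $k$. So does the $k$th level of the problem that always predicts 1, although it contradicts Scheffler's riddle at every date.

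Trouble comes from a rival that seldom disagrees. Let $R_1$ be Scheffler's riddle. The appendix defines a computable problem $R_2$ that reads the dates of the first few exceptions as announcing a finite schedule of later dates. It may predict 1 on those dates, and it predicts 0 on all others. The two problems have the same simplest hypothesis, and for each of them the levels together comprise the sequences with finitely many 1s. They differ only in how they rank these sequences.

**Proposition 2:** Let $\varphi$ be punctual on $R_1$. Then:

(a) For all $k,l\ge1$,
$$\max\{V_\varphi(R_1,k),\,V_\varphi(R_2,l)\}\ge k+l-1.$$

(b) If $c$ is a nonnegative integer and $V_\varphi(R_1,k)\le k+c$ for all $k$, then $V_\varphi(R_2,c+2)$ is infinite.

The proof is in the appendix, but its idea can be indicated here. Suppose that a single exception announces $k+l-1$ dates on which the two problems disagree. Near each of these dates, the coding must distinguish the two possible outcomes, and at least one outcome gets the less common code. Suppose that this outcome occurs every time. Each outcome counts against just one problem, so the resulting sequence lies in $L_k(R_1)$ or in $L_l(R_2)$. But a coded sequence can be in the minority at only a few places, and so this one nearly reveals its schedule. Varying the schedule then produces more patterns than a set of dimension below $k+l-1$ can show.

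No such conflict arises for mind changes. Consider a method that conjectures "all 0" until a 1 appears at some date $t$, withholds any new conjecture until date $3t$, and thereafter always conjectures that no more 1s will occur. Every schedule has expired by date $3t$. So this method converges to the truth with at most $k$ retractions on both $L_k(R_1)$ and $L_k(R_2)$. One method that is allowed to wait serves both problems, while no punctual language does.

## 4. Extending the Result to Many Problems

Proposition 2 is an instance of a general correspondence between common languages and forecasters who must guess at every date.

> **Attainable Mistake Bound:** An array of numbers $M_i(k)$, possibly infinite, is *attainable* if for every list of predictors $P_1,P_2,\dots$ there is a predictor $U$ such that $\mathrm{err}(U,x)\le M_i(k)$ for all $i$, all $k$ and all $x\in L_k(P_i)$.

This definition mentions neither codings nor shattering. Yet it characterizes, to within one level, what a punctual language can guarantee.

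**Proposition 3:** There is a computable list of problems $R_1,R_2,\dots$, beginning with Scheffler's riddle, for which the following hold:

(a) If $M$ is attainable, then every list $P_1,P_2,\dots$ has a coding with zero drift such that $V_\varphi(P_i,k)\le M_i(k)$ for all $i$ and $k$.

(b) If $\varphi$ is punctual on $R_1$, then $M_i(k)=V_\varphi(R_i,k+1)$ is attainable.

Part (a) is the familiar direction, and part (b) is the new one. The shift of one level does not affect rates of growth, which can therefore be determined exactly. Here and below, constants in asymptotic bounds may depend on $i$.

**Corollary:** Let $\alpha_1,\alpha_2,\dots$ be real numbers no less than 1. The following are equivalent:

(a) Every list of problems has a punctual coding with $V_\varphi(P_i,k)\le\alpha_i k+o(k)$ for each $i$.

(b) $1/\alpha_i+1/\alpha_j\le1$ whenever $i\ne j$.

When these hold, the drift can be taken to be zero and the error term to be $O(\log k)$.

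There are only countably many computable predictors. Hence one language, which I do not claim to be computable, gives every computable problem dimension at most $2k+O(\log k)$. A punctual language can give a rate below 2 to at most one of the $R_i$, and all the others pay for it. If one is given the rate $3/2$, for example, no other can have a rate below 3.

## 5. Language Invariance and Drift

The lower bound depends on the fact that differences arising at the same date are recorded at nearly the same date. A coding with more drift can scatter them. It can begin with the error coding of a good forecaster and then insert runs of 0s whose lengths depend, in a random but fixed way, on the earlier data. Errors that the forecaster makes while $P_i$ is right will then seldom line up across different sequences, and so they contribute less to shattering.

**Proposition 4:**

(a) For each rational $\theta$ with $0<\theta\le1$, every list of problems has a coding with drift $O(n^\theta/\log(n+1))$ such that
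$$V_\varphi(P_i,k)\le(2-\theta)k+O(\log(k+2)).$$
For $\theta=1$, there are constants $c_i$ such that, for all $i$ and $k$,
$$V_\varphi(P_i,k)\le k+2\log_2(k+1)+c_i.$$

(b) If $\varphi$ has drift $O(n)$ on $P$, then $V_\varphi(P,k)\ge k$.

(c) If $0<\theta<1/2$ and $\varphi$ has drift $O(n^\theta)$ on $R_1$, then
$$\max\{V_\varphi(R_1,k),\,V_\varphi(R_2,k)\}\ge\frac{2k}{(1+\sqrt{2\theta})^2}-O(1).$$

Part (a) shows that the punctuality required in proposition 2 cannot be relaxed to any positive power of $n$. Part (c) shows that the best factor returns to 2 as that power approaches zero.

The case $\theta=1$, together with (b), is an invariance theorem for VC dimension. In one language, every computable strongly VC ordered problem has its $k$th level of dimension between $k$ and $k+2\log_2(k+1)+c_i$. As in Kolmogorov's theorem, the constant depends on the problem, so the result does not favor green over grue on any given finite evidence.

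## 6. Conclusion

Each strongly VC ordered problem has a language in which VC dimension counts its mind changes. This essay has determined, to first order, how much of that agreement survives when the language must be shared. A punctual language is subject to the same tradeoffs as a deterministic forecaster, and the best rate it can promise to all problems is 2. A language with sublinear drift can give them all the rate 1. I have not determined the best rate for drift $n^\theta$ when $0<\theta<1$, nor whether the logarithmic term in proposition 4(a) can be replaced by a constant.

[1] Steel codes exceptions as 0. I reverse his convention.

[2] Steel's definition considers only the next $m$ dates. I use the standard definition, which allows any $m$ dates, because it is the one on which the statistical guarantees rest. The two agree for Goodman's and Scheffler's riddles, and for every problem in its own error coding. On the related gap between Popper's dimension and VC dimension, see Corfield et al. (2009) and Dale (2022).

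## Appendix

I use the Sauer-Shelah lemma in this form: a set of VC dimension $d<\infty$ shows at most $(|S|+1)^d$ patterns on a finite set $S$ of dates (Sauer 1972; Shelah 1972).

The first lemma is a variant of the classical bounds for expert advice cited in section 1. A proof is included because I need unequal rates and infinitely many advisers.

**Lemma 1:** Suppose that $\alpha_i\ge1$ for all $i$, and that $1/\alpha_i+1/\alpha_j\le1$ for $i\ne j$. Then some bound $M_i(k)=\alpha_i k+O(\log(k+2))$ is attainable.

*Proof:* When $U$ has made $m$ errors, it consults the first $\lfloor\log_2\log_2(m+4)\rfloor$ predictors. Call the string $v$ of their predictions the *vote*. Let $p_v$ be the largest $1/\alpha_i$ with $v_i=1$, or 0 if there is none. Then $p_v\ge1/\alpha_i$ when $v_i=1$, and $1-p_v\ge1/\alpha_i$ when $v_i=0$. If $U$ has previously erred $t$ times on vote $v$, it predicts $\lfloor(t+1)p_v\rfloor-\lfloor tp_v\rfloor$.

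In its first $t$ errors on vote $v$, $U$ predicted 1 exactly $\lfloor tp_v\rfloor$ times. So each consulted $P_i$ shared at least $t/\alpha_i-1$ of those errors. The first $m$ errors of $U$ involve at most $2\log_2(m+4)$ distinct votes, and $P_i$ is consulted at all but at most $2^{2^i}$ of these errors. Hence, if $U$ errs at least $m$ times on a member of $L_k(P_i)$,
$$k\ge(m-2^{2^i})/\alpha_i-2\log_2(m+4).$$
This gives $m\le\alpha_i k+O(\log(k+2))$. •

**Definition:** A *strategy* of length $r$ assigns a prediction to each binary string of length less than $r$. Its errors on a string $w$ of length $r$ are counted as for predictors. A *game* $G$ of length $r$ is a list of such strategies $G_1,G_2,\dots$, where $G_1$ and all but finitely many of the others always predict 0. A *task* is a pair $(G,s)$ with $s$ an integer and $1\le s<r$.

**Definition of the problems $R_i$:** Computably assign a task to each power $T$ of 3, so that every task is assigned infinitely often. If $T$ has the task $(G,s)$, put
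$$N=\Big\lfloor\binom Ts^{1/r}\Big\rfloor .$$
Ignore $T$ unless $1\le N\le T/r$. For a fixed task this condition holds for all large $T$. Put $W=\lfloor T/(rN)\rfloor$ and divide the *grid dates*
$$2T,\ 2T+W,\ \dots,\ 2T+(rN-1)W$$
into $r$ consecutive groups of $N$. All these dates are less than $3T$.

A *schedule* $\tau=(\tau_1,\dots,\tau_r)$ selects one date from each group. There are $N^r\le\binom Ts$ schedules, so we can assign them distinct *keys*, which are $s$-element subsets of $[T,2T)$ taken in lexicographic order. For $w\in\{0,1\}^r$, let $x(\tau,w)$ have 1s on the key of $\tau$, the digit $w_j$ at each date $\tau_j$, and 0s elsewhere.

On the first $\tau_j-1$ data of $x(\tau,w)$, let $R_i$ predict $G_i(w_1\dots w_{j-1})$. On strings not of this form, let it predict 0. This is unambiguous, since such a string determines $T$ by its first 1, then $\tau$ by its key, and then $j$ and $w_1\dots w_{j-1}$. For the same reason, $R_i$ predicts 0 at every unscheduled date along $x(\tau,w)$. Thus $R_1$ is Scheffler's riddle, and
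$$\mathrm{err}(R_i,x(\tau,w))=s+\mathrm{err}(G_i,w).\tag{1}$$

The next lemma extracts a strategy from a coding. Its halving step is the light-edge argument of Sleator and Tarjan (1983). The count is similar in spirit to lower bounds for universal trees (Czerwiński et al. 2019).

**Lemma 2:** Let $\theta\ge0$, and let $\varphi$ have drift $O(n^{\theta+\varepsilon})$ on $R_1$ for every $\varepsilon>0$. Let $(G,s)$ be a task of length $r$ with $s/r+\theta<1$. Then there is a strategy $\sigma$ such that, for every $w\in\{0,1\}^r$ and every $i$,
$$\mathrm{err}(\sigma,w)\le\Big(1+\frac{\theta r}{s}\Big)\,V_\varphi\big(R_i,\ s+\mathrm{err}(G_i,w)\big).$$

*Proof:* Let $T$ tend to infinity through the powers of 3 that have this task. Then $N=T^{s/r+o(1)}$ and $W=T^{1-s/r+o(1)}$. All the $x(\tau,w)$ lie in the fixed level $L_{s+r}(R_1)$, and any two belonging to $T$ first differ before $3T$. So there is an integer $D\le T^{\theta+o(1)}$ such that coding moves their first differences by at most $D$.

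For large $T$ we have $W>2D$, so the *windows* $[t-D,t+D]$ around the grid dates $t$ are disjoint. Their union $S$ satisfies
$$|S|=rN(2D+1)\le N^{1+\theta r/s+o(1)}.\tag{2}$$

Let $y(\tau,w)$ be the restriction of $\varphi(x(\tau,w))$ to $S$, and let $Y$ be the set of these restrictions. Then $|Y|\le(2N)^r$. Say that $y\in Y$ is *in the minority* at $z\in S$ if, among the members of $Y$ that agree with $y$ before $z$, at most half agree with it at $z$. Each such place at least halves the number of members that still agree with $y$. So $y$ is in the minority at no more than
$$\Lambda=r\log_2(2N)$$
places. Moreover, if two members of $Y$ first differ at $z$, at least one is in the minority there.

Fix $\tau$ and a string $v$ of length $j-1$, where $1\le j\le r$. Distinct sequences $x(\tau,w)$ with $w$ extending $v0$ first differ at a scheduled date later than $\tau_j$. Their codes therefore agree through the end of the window around $\tau_j$. The same holds for $v1$. The codes from these two groups first differ at a place $z$ inside that window. Being in the minority at $z$ depends only on the digits up to $z$. Hence there is a digit $e$ such that $y(\tau,w)$ is in the minority at $z$ for every $w$ extending $ve$. Choose such an $e$ and put $\sigma_\tau(v)=1-e$. The resulting strategy has this property:

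> If $\sigma_\tau$ errs in round $j$ of $w$, then $y(\tau,w)$ is in the minority somewhere in the window around $\tau_j$.

There are fewer than $2^{2^r}$ strategies. So some $\sigma$ equals $\sigma_\tau$ for at least $N^r/2^{2^r}$ schedules, which I call *good*. By passing to a subsequence of the $T$, we may suppose that $\sigma$ is always the same.

Now fix $w$ and put $\mu=\mathrm{err}(\sigma,w)$. For a given $y$, at most $\Lambda^\mu N^{r-\mu}$ good schedules satisfy $y(\tau,w)=y$. Indeed, in each round where $\sigma$ errs, $\tau_j$ must be the center of one of the at most $\Lambda$ windows in which $y$ is in the minority. In each other round there are $N$ choices. Thus, as $\tau$ varies, $y(\tau,w)$ takes at least
$$\frac{N^\mu}{2^{2^r}\Lambda^\mu}=N^{\mu-o(1)}$$
values.

By (1), all of these are patterns shown on $S$ by the coded level $s+\mathrm{err}(G_i,w)$ of $R_i$. Let $d$ be the dimension of that coded level, which we may assume to be finite. The Sauer-Shelah lemma and (2) give
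$$N^{\mu-o(1)}\le N^{(1+\theta r/s+o(1))d}.$$
Letting $T$ grow proves the claim. •

**Proof of proposition 3(a):** Take the error coding of a predictor $U$ that attains $M$ for the given list. Each member of $L_k(P_i)$ is coded with at most $M_i(k)$ ones. So the all-1 pattern is missing from every larger set of dates. •

**Proof of proposition 3(b):** Put $M_i(k)=V_\varphi(R_i,k+1)$, which is nondecreasing in $k$. Let $P_1,P_2,\dots$ be any list. The error coding of $P_1$ permutes the strings of each length and preserves extension, so predictors can be carried across it in either direction without changing their errors. We may therefore assume that $P_1$ always predicts 0.

For each $r\ge2$, restrict $P_1,\dots,P_r$ to strings of length less than $r$, and complete them to a game with strategies that always predict 0. Lemma 2, with $s=1$ and $\theta=0$, gives a strategy $\sigma_r$ such that
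$$\mathrm{err}(\sigma_r,w)\le M_i(\mathrm{err}(P_i,w))\qquad(i\le r,\ w\in\{0,1\}^r).$$

By a diagonal argument, some subsequence of the $\sigma_r$ is eventually constant on each finite string. Let $U$ be its limit. Given $x\in L_k(P_i)$ and a date $m$, choose $r\ge\max(i,m)$ such that $\sigma_r$ agrees with $U$ on all strings of length less than $m$. Applying the inequality to the first $r$ data of $x$ shows that $U$ errs at most $M_i(k)$ times by date $m$. Since $m$ is arbitrary, $\mathrm{err}(U,x)\le M_i(k)$. •

**Proof of proposition 2:** I prove (a) for any pair $R_i,R_j$ with $i\ne j$. Let $M$ be as in proposition 3(b). Take a list in which $P_i$ always predicts 0 and $P_j$ always predicts 1, and let $U$ attain $M$ for it. Choose the first $k+l-1$ data so that $U$ errs on all of them. Exactly one of $P_i$ and $P_j$ errs at each date. So either $P_i$ has made at most $k-1$ errors or $P_j$ has made at most $l-1$. Continue the sequence as that predictor expects. It follows that $M_i(k-1)$ or $M_j(l-1)$ is at least $k+l-1$, which is (a).

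For (b), take $l=c+2$. Since $V_\varphi(R_1,k)<k+l-1$, part (a) gives $V_\varphi(R_2,c+2)\ge k+c+1$ for every $k\ge1$. •

**Proof of the corollary:** Lemma 1 and proposition 3(a) show that (b) implies (a), with the stated drift and error term. Conversely, apply (a) to the list of the $R_i$. Use the inequality just proved for $R_i$ and $R_j$, with $k=\lceil t/\alpha_i\rceil$ and $l=\lceil t/\alpha_j\rceil$. It gives $t+o(t)\ge t/\alpha_i+t/\alpha_j-1$. Divide by $t$ and let $t$ grow. •

**Definition of the padded coding:** Fix a list of problems and write $\theta=a/b$, with integers $1\le a\le b$. By lemma 1, choose $U$ making at most $M_i(k)=2k+O(\log(k+2))$ errors on $L_k(P_i)$. Let $E(x)$ be the set of dates at which $U$ errs on $x$.

A *node* is a finite set $u$ of dates, and its *depth* is $|u|$. Its *children* are the sets $u\cup\{n\}$ with $n>\max u$, where $\max\varnothing=0$. The nodes form a tree with root $\varnothing$. Each node $u$ corresponds to the unique data string of length $\max u$ on which $U$ errs exactly at the dates in $u$.

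Put $g(t)=t^\theta/\ln t$ and fix an integer $B\ge\max(4,e^{1/\theta})$. For $t\ge B$, the function $g$ is increasing and $0<g(t)\le t$. Give the nodes independent random numbers $\xi_u$, uniform on $[0,1]$. Define *positions* by $p(\varnothing)=0$ and, for a child $v=u\cup\{n\}$,
$$p_0(v)=p(u)+(n-\max u)+B+2^{2^{|v|}},\qquad p(v)=p_0(v)+\lfloor\xi_u\,g(p_0(v))\rfloor .$$
Let $\varphi(x)$ have 1s exactly at the positions of the nonempty finite initial segments of $E(x)$.

Three facts will be used.

(i) Positions strictly increase along paths, and $p(u\cup\{n\})$ strictly increases with $n$.

(ii) A node at position $z>0$ has depth at most $\lambda(z)=\log_2\log_2z$.

(iii) If $v$ is a given child of $u$, then, conditional on all the random numbers other than $\xi_u$, the probability that $p(v)=z$ is at most $2z^{-\theta}\ln z$.

The first two are immediate. For the third, the probability is zero unless $p_0(v)\le z\le2p_0(v)$, and in that case it is at most $1/g(p_0(v))\le2z^{-\theta}\ln z$.

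**Lemma 3:** For every choice of the $\xi_u$, the map $\varphi$ is a coding with drift $O(n^\theta/\log(n+1))$ on each $P_i$.

*Proof:* Suppose that $\Delta(x,y)=n$. Then $E(x)$ and $E(y)$ have the same part $u$ below $n$, and exactly one contains $n$. By (i), the codes first differ at $p(v)$, where $v=u\cup\{n\}$. So $\varphi$ is one-to-one.

If $x$ and $y$ lie in a fixed level, the depth of $v$ is bounded. Induction on depth gives $p(v)=O(n)$. The difference $p(v)-n$ is then a sum of boundedly many nonnegative terms, each at most a constant plus $g(p(v))$. This is the required bound. •

**Definition:** Fix $i$. The edge from $u$ to $v=u\cup\{n\}$ is *forced* if, on the string corresponding to $v$, the predictor $P_i$ makes no error at dates in $(\max u,n]$. Otherwise it is *free*. At most one forced edge leaves any node, since $P_i$ has only one error-free continuation and $U$ has at most one next error on it. If $x\in L_k(P_i)$, the path to $E(x)$ has at most $M_i(k)$ edges, of which at most $k$ are free.

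Given a finite set $S$ of positions, the edge into $v$ is a *hit* if $p(v)\in S$ and a *miss* otherwise. A forced hit scores $a$, a free miss scores $-b$, and other edges score 0. The score of a node is the total along its path. A node other than the root is a *record* if its score exceeds that of every proper ancestor, including the root. So every nonempty final segment of the path to a record has score at least 1, and its last edge is a forced hit.

Call an integer $z\ge4$ *bad* if there are a positive integer $j\le\lambda(z)$ and a $j$-element set $S$ with maximum $z$ for which at least $b(j+1)$ records have position $z$.

The next proof is a first-moment count of rooted configurations, of a kind familiar from sparse random graphs (cf. Shelah and Spencer 1988).

**Lemma 4:** With probability 1, for every $i$ only finitely many $z$ are bad.

*Proof:* Fix $i$, $z$, $j\le\lambda=\lambda(z)$ and $S$, and put $q=b(j+1)$. The paths to $q$ records at position $z$ form a tree with at most $q\lambda=O(\lambda^2)$ edges. By (i), the records are its $q$ leaves.

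The *shape* of this tree consists of the abstract rooted tree with numbered vertices, together with labels saying which edges are forced, which are hits, and which element of $S$ each hit reaches. There are at most $\exp(O(\lambda^2\log(\lambda+1)))=z^{o(1)}$ shapes. A *plan* is a shape together with a position for each free miss. We need consider only plans that could arise from records, so that the specified positions increase along paths and all final segments score at least 1.

The probability that a given plan is realized is at most
$$\prod_{\text{forced hits }e}2\,z_e^{-\theta}\ln z,\tag{3}$$
where $z_e$ is the position specified for $e$. To see this, explore the plan from the root. When a vertex has been identified with a node $u$, reveal $\xi_u$. Each of its children in the plan then has at most one candidate: the forced child of $u$ if the edge is forced, and the child at the specified position if it is free. Stop if a candidate is absent, repeats a node already used, or violates the plan. The node $u$ and its forced child are determined before $\xi_u$ is revealed. So (iii) applies conditionally at each forced hit, and this gives (3).

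We now sum (3) over the plans with a given shape. Order the leaves, and divide the tree into $q$ segments, each consisting of the edges on the path to one leaf that lie on no path to an earlier leaf. Each is a nonempty final segment of a path to a record.

Consider one segment. Let $w_1,\dots,w_m$ be its nonzero edge scores, in order. Let $t_h$ be the position of the first forced hit at or after the $h$th of these edges. The shape and $S$ determine these positions, and $t_1\le\dots\le t_m=z$. A free miss has at most $t_h=t_h^{-w_h/b}$ possible positions. A forced hit contributes $t_h^{-\theta}=t_h^{-w_h/b}$ to (3), apart from its factor $2\ln z$. With $t_0=1$,
$$\sum_{h=1}^m w_h\ln t_h=\sum_{h=1}^m(w_h+\dots+w_m)(\ln t_h-\ln t_{h-1})\ge\ln z,$$
because every tail sum is at least 1. So the segment contributes at most $z^{-1/b}$, apart from the logarithmic factors.

Over the whole tree those factors amount to at most $(2\ln z)^{q\lambda}=z^{o(1)}$. Thus the probability that some plan is realized for $S$ is at most $z^{-q/b+o(1)}=z^{-j-1+o(1)}$, uniformly in $j\le\lambda$ and $S$. There are at most $z^{j-1}$ choices of $S$ and at most $\lambda$ choices of $j$. So $z$ is bad with probability at most $z^{-2+o(1)}$. These probabilities have a finite sum. The Borel-Cantelli lemma gives the claim for each $i$, and hence for all $i$ at once. •

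**Proof of proposition 4(a):** Fix numbers $\xi_u$ satisfying lemma 4. Lemma 3 gives the drift. Fix $i$, and choose an integer $Z_i\ge4$ such that no $z>Z_i$ is bad. Suppose that $\varphi(L_k(P_i))$ shatters a finite set. Discard its at most $Z_i$ elements that do not exceed $Z_i$, leaving $S=\{z_1<\dots<z_d\}$.

The all-1 pattern on $S$ supplies a node of depth at least $j$ at position $z_j$, so $j\le\lambda(z_j)$. Whether a node at $z_j$ is a record for $S$ depends only on $z_1,\dots,z_j$. Since $z_j$ is not bad, there are fewer than $b(j+1)$ records at $z_j$. In all there are fewer than $b(d+1)^2$ records. Put
$$m=\lceil\log_2(b(d+1)^2)\rceil,\qquad K=\theta k+(1-\theta)M_i(k).$$
I claim that $d\le K+m$. We may assume that $d>m$.

Each record beyond $z_m$ determines a pattern on $z_1,\dots,z_m$, according to which of these are positions of its ancestors. There are fewer than $2^m$ records, so some pattern is determined by none of them. Let $\rho$ be its number of 1s. By shattering, there is an $x\in L_k(P_i)$ whose code shows this pattern, followed by 1s at all of $z_{m+1},\dots,z_d$.

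The path to $E(x)$ has $\rho+d-m$ hits. It has no record beyond $z_m$, and hence at most $\rho$ records. The running maximum of the score rises only at records, and by at most $a$ at each. So the final score is at most $a\rho$.

Let the path have $f$ free edges, of which $J$ are misses, and let it have $H$ forced hits. The bound on the score says that $\theta H\le J+\theta\rho$. Also $f\le k$ and $H\le M_i(k)-f$. Therefore
$$\rho+d-m=f-J+H\le f+(1-\theta)H+\theta\rho\le\theta f+(1-\theta)M_i(k)+\rho\le K+\rho .$$
This proves the claim.

We now have $d\le K+2\log_2(d+1)+\log_2b+1$. This implies $d+1=O(K+1)$, and substituting back gives $d\le K+2\log_2(K+1)+O(1)$. Restoring the discarded elements,
$$V_\varphi(P_i,k)\le K+2\log_2(K+1)+Z_i+O(1).$$
Finally, $K=(2-\theta)k+O(\log(k+2))$, and $K=k$ when $\theta=1$. •

**Proof of proposition 4(b):** There are $\binom nk$ sequences on which $P$ errs exactly $k$ times, all by date $n$. Any two differ by date $n$, so their codes differ by date $An$ for some integer $A$ independent of $n$. If $d=V_\varphi(P,k)$ is finite, the Sauer-Shelah lemma gives $\binom nk\le(An+1)^d$ for all $n$. Hence $d\ge k$. •

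**Proof of proposition 4(c):** Put $\gamma=\sqrt{2\theta}<1$, $s=\lceil k\gamma/(1+\gamma)\rceil$ and $r=2(k-s)$. As $k$ grows, $s/r+\theta$ tends to $(\gamma+\gamma^2)/2<1$. So for large $k$, lemma 2 applies to the game of length $r$ in which $G_2$ always predicts 1 and the other strategies always predict 0.

Choose $w$ so that the resulting $\sigma$ errs in all $r$ rounds. One of $G_1$ and $G_2$ errs at most $r/2=k-s$ times on $w$. For the corresponding $i$,
$$V_\varphi(R_i,k)\ge\frac{r}{1+\theta r/s}=\Big(\frac1r+\frac\theta s\Big)^{-1}.$$
Since $1/r+\theta/s=(1+\gamma)^2/(2k)+O(k^{-2})$, the right side is $2k/(1+\gamma)^2-O(1)$. •
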